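# A short analysis of Högberg's inference algorithm for regular tree languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the randomised inference algorithm of Högberg (2011) is correct and meets its time bound. Let $\mathcal P$ and $\mathcal N$ be disjoint finite nonempty sets of trees, with $n_{\mathcal P}$ and $n_{\mathcal N}$ nodes in total. Whatever choices the algorithm makes, it returns within $O(n_{\mathcal P}^2\cdot n_{\mathcal N})$ steps a tree automaton that accepts all of $\mathcal P$ and none of $\mathcal N$. We express runs, generalisations and the acceptance test through one operation on sets of trees. Correctness then follows from a single lemma, and the time bound from counting passes over a table that never changes.

## 1 Introduction

We present a simpler proof of the main result of Högberg (2011), which concerns the consistency problem for regular tree languages. Her algorithm partitions the subtrees of a positive sample $\mathcal P$ and uses the blocks as the states of a nondeterministic automaton. As long as this automaton accepts a tree from the negative sample $\mathcal N$, an accepting run is used to cut a block in two. Her Lemma 3.10 and Theorems 3.11 and 3.12 state that every execution ends, in time $O(n_{\mathcal P}^2\cdot n_{\mathcal N})$, with an automaton that is consistent with both samples.

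An automaton that accepts exactly $\mathcal P$ is easy to build, so the content of the result lies in the particular algorithm and in the freedom of choice that it offers. We therefore keep the algorithm and all of its choices. We also allow the alphabet, and the ranks of its symbols, to vary with the input.

The proof rests on one operation, which we call the *lift*. Given a set of trees at each child of a node, the lift collects the subtrees of $\mathcal P$ that can be assembled from them at that node. Runs, the generalisations that guide the algorithm, and the acceptance test are all defined by whether a block meets a lift. This shortens the correctness argument to one lemma. It also means that the intermediate automata need not be constructed, so the time analysis requires no result about tree automata.

### 1.1 The consistency problem

The task of fitting an automaton to finitely many labelled examples goes back to Gold (1978). Even for strings, the smallest consistent deterministic automaton is NP-hard to approximate within any polynomial (Pitt and Warmuth 1989), so efficient algorithms settle for heuristics. A common one is to begin with an acceptor for the positive sample and merge its states (Trakhtenbrot and Barzdin 1973). This was carried over to trees by Garcia and Oncina (1993) and to nondeterministic string automata by de Parga, García and Ruiz (2006).

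Högberg (2011) begins instead with at most two states and splits them. Her splitting condition resembles the one used in forward bisimulation minimisation (Högberg, Maletti and May 2009). The only earlier analysis of the algorithm that we know of is her own, and Section 4 sets out what we take from it.

### 1.2 Refinement from counterexamples

Splitting a state in response to an unwanted run is also the principle behind counterexample-guided abstraction refinement (Clarke *et al.* 2000). There, sets of concrete states are propagated along an abstract path, and a split is made where the propagated set becomes empty. The lift is the corresponding propagation step for trees. Refinement of this kind has been applied to quotients of string automata by Dreyfus, Héam and Kouchnarenko (2013), and to tree automata in program synthesis by Wang, Dillig and Singh (2017). We use no results from these papers.

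## 2 Preliminaries

The notions below are standard (Comon *et al.* 1997), and the notation largely follows Högberg (2011).

### 2.1 Sets and partitions

For a natural number $k$, we put $[k]=\{1,\dots,k\}$. A *partition* $\pi$ of a set is a family of disjoint nonempty subsets, called *blocks*, that cover the set. The block containing $u$ is written $\pi(u)$.

### 2.2 Trees

Let $\Sigma$ be a finite set of symbols, each with a *rank* $k\ge 0$. A *tree* is an expression $t=f[t_1,\dots,t_k]$, where $f\in\Sigma$ has rank $k$ and the *direct subtrees* $t_1,\dots,t_k$ are trees. We write $T_\Sigma$ for the set of trees, and $t[\![i\leftarrow u]\!]$ for the result of replacing $t_i$ by $u$ in $t$.

The root of a tree is $\varepsilon$, and the $i$th child of a node $v$ is $vi$. The symbol at $v$ is $t(v)$, the subtree at $v$ is $t/v$, and the number of nodes is $|t|$. For a finite set $\mathcal X$ of trees, $n_{\mathcal X}=\sum_{t\in\mathcal X}|t|$.

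### 2.3 Finite automata

A *finite tree automaton* (FTA) $A$ has a finite set of states, some of them *final*, and a set of *transitions* $f(q_1,\dots,q_k)\to q$, where $f$ has rank $k$ and $q_1,\dots,q_k,q$ are states. A *run* on a tree $s$ gives each node $v$ a state $r(v)$ so that $s(v)(r(v1),\dots,r(vk))\to r(v)$ is a transition, with $k$ the rank of $s(v)$. It is *accepting* if $r(\varepsilon)$ is final. The trees that have accepting runs form the language $\mathcal L(A)$. A state is *useful* (reachable and live, in Högberg's terms) if it occurs in an accepting run.

## 3 The inference algorithm

Fix disjoint finite nonempty sets $\mathcal P,\mathcal N\subseteq T_\Sigma$, and let $S$ be the set of all subtrees of trees in $\mathcal P$. Thus $\mathcal P\subseteq S$ and $|S|\le n_{\mathcal P}$. A partition of $S$ is *admissible* if $\mathcal P$ is a union of its blocks. Definitions 3.1 and 3.3 and Algorithm 1 are Högberg's, restated in our notation.

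**Definition 3.1 (Synthesised FTA)** *For an admissible partition $\pi$, the states of $A_\pi$ are the blocks of $\pi$, and those contained in $\mathcal P$ are final. Each tree $u=f[u_1,\dots,u_k]\in S$ contributes the transition $f(\pi(u_1),\dots,\pi(u_k))\to\pi(u)$, and there are no other transitions.*

**Definition 3.2 (Lift)** *Let $X$ map the nodes of a tree $s$ to subsets of $S$. At a node $v$ whose symbol $f=s(v)$ has rank $k$, the* lift *of $X$ is*

$$X^{\uparrow}(v)=\{\,f[u_1,\dots,u_k]\in S \mid u_i\in X(vi)\text{ for all } i\in[k]\,\}.$$

If $r$ maps the nodes of $s$ to blocks, then $r(v)\cap r^{\uparrow}(v)$ consists of the trees that contribute the transition required at $v$. Hence

$$r\text{ is a run of }A_\pi\iff r(v)\cap r^{\uparrow}(v)\neq\emptyset\ \text{ for every node }v. \tag{1}$$

**Definition 3.3 (Basis and generalisation)** *The* basis *$\beta$ of a run $r$ of $A_\pi$ is defined from the leaves upwards by*

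$$\beta(v)=\begin{cases} r(v)\cap\beta^{\uparrow}(v) & \text{if this set is nonempty,}\\ r(v) & \text{otherwise.}\end{cases}$$

*The nodes at which the second case applies are the* generalisations *of $r$. They form the set $\mathit{gen}(r)$.*

In both cases,

$$\emptyset\neq\beta(v)\subseteq r(v). \tag{2}$$

Algorithm 1 has the same line numbers as the original. In it, $\beta$ is the basis of the selected run $r$, $k$ is the rank of $s(v)$, and

$$\mathit{bad}(t)=\{\,i\in[k]\mid t/i\notin\beta(vi)\,\}.$$

Every selection is arbitrary, including that of the witnesses at lines 2 and 6. One execution of lines 3–11 is called a *round*.

**Algorithm 1** (Högberg 2011)

$$
\begin{array}{rl}
1: & \pi\leftarrow\{\mathcal P,\ S\setminus\mathcal P\}\setminus\{\emptyset\}\\
2: & \textbf{while } A_\pi \text{ accepts some } s\in\mathcal N \textbf{ do}\\
3: & \quad \text{select an accepting run } r \text{ of } A_\pi \text{ on } s\\
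4: & \quad \text{select } v\in \mathit{gen}(r)\\
5: & \quad \text{select } t\in r(v)\cap r^{\uparrow}(v)\\
6: & \quad \textbf{while } t[\![i\leftarrow u]\!]\in r(v) \text{ for some } i\in \mathit{bad}(t) \text{ and } u\in\beta(vi) \textbf{ do}\\
7: & \qquad t\leftarrow t[\![i\leftarrow u]\!]\\
8: & \quad \text{select } i\in \mathit{bad}(t)\\
9: & \quad \text{replace the block } r(vi) \text{ of } \pi \text{ by } B_1 \text{ and } B_2, \text{ where}\\
10: & \qquad B_1=\{\,u\in r(vi)\mid t[\![i\leftarrow u]\!]\in r(v)\,\}\\
11: & \qquad B_2=r(vi)\setminus B_1\\
12: & \textbf{return } A_\pi
\end{array}
$$

**Example 3.4** Let $\mathcal P=\{f[a,a],\,f[b,a],\,f[g[b],a]\}$ and $\mathcal N=\{f[b,b]\}$. The initial blocks are $\mathcal P$ and $C=\{a,b,g[b]\}$. The negative tree is accepted by the run with $C$ at the leaves and $\mathcal P$ at the root. Both leaves have basis $\{b\}$, and $f[b,b]\notin S$, so the root is a generalisation.

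If line 5 selects $t=f[a,a]$, the inner loop moves to $f[b,a]$ and stops with $\mathit{bad}(t)=\{2\}$. The block $C$ is then cut into $\{a\}$ and $\{b,g[b]\}$. The new automaton accepts exactly $f[a,a]$ and the trees $f[g^j[b],a]$ with $j\ge0$, and it is returned.

### 3.1 Correctness

**Lemma 3.5** *In a round that starts from an admissible partition, every selection has a candidate, the inner loop makes fewer than $|s|$ passes, and $B_1$ and $B_2$ are nonempty.*

*Proof*

Line 3 has a candidate because $s$ is accepted. For line 4, note that $\beta(\varepsilon)\subseteq r(\varepsilon)\subseteq\mathcal P$ and $s\notin\mathcal P$, so $\beta(\varepsilon)\ne\{s\}$. Let $w$ be a deepest node with $\beta(w)\neq\{s/w\}$. Then $\beta^{\uparrow}(w)\subseteq\{s/w\}$, so the nonempty set $\beta(w)$ is not contained in $\beta^{\uparrow}(w)$. Hence $w\in\mathit{gen}(r)$.

Now let $v$ be any node in $\mathit{gen}(r)$. Line 5 has a candidate by (1). Each pass of the inner loop keeps $t$ in $r(v)\cap r^{\uparrow}(v)$, by the loop condition and (2), and removes one element from $\mathit{bad}(t)$. But $\mathit{bad}(t)$ is never empty, as that would put $t$ in $r(v)\cap\beta^{\uparrow}(v)=\emptyset$. So the loop makes fewer than $k<|s|$ passes, and line 8 has a candidate.

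For the selected $i$, we have $t/i\in B_1$ because $t\in r(v)\cap r^{\uparrow}(v)$. We have $\emptyset\ne\beta(vi)\subseteq B_2$ by (2) and because the loop condition has failed. □

**Theorem 3.6** *Every execution of Algorithm 1 ends after fewer than $n_{\mathcal P}$ rounds. It returns an FTA $A_\pi$ with $\mathcal P\subseteq\mathcal L(A_\pi)\subseteq T_\Sigma\setminus\mathcal N$, all of whose states are useful.*

*Proof*

The initial partition is admissible. By Lemma 3.5, each round ends by cutting one block in two. This preserves admissibility and can happen at most $|S|-1$ times. When the main loop is left, no tree in $\mathcal N$ is accepted.

For $p\in\mathcal P$, the map $v\mapsto\pi(p/v)$ is an accepting run, since $p/v$ contributes the transition required at $v$. Every block occurs in one of these runs. □

### 3.2 Complexity

We use the unit-cost random access model, in which symbols are compared in constant time. A choice is made by picking from an explicit list of candidates, and a run is chosen node by node.

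We number the trees in $S$ and store them in a table. The row of $f[u_1,\dots,u_k]$ holds $f$ and the numbers of $u_1,\dots,u_k$, so the table has at most $2n_{\mathcal P}$ entries in all. Subsets of $S$ are Boolean arrays, and $\pi$ is an array of block numbers.

A *scan* is a pass over the table with constant work per entry, and so takes time $O(n_{\mathcal P})$. A constant number of scans suffices for each of the following tasks.

- Compute $X^{\uparrow}(v)$, by checking each row against $s(v)$ and the arrays $X(vi)$.
- Intersect two sets, or form the union of the blocks that meet a set.
- List the trees $t[\![i\leftarrow u]\!]\in S\setminus\{t\}$, together with $i$ and $u$, by comparing each row with that of a given $t\in S$. We call these trees the *neighbours* of $t$.

**Theorem 3.7** *Algorithm 1 can be implemented, without restricting its choices, so that every execution takes time $O(n_{\mathcal P}^2\cdot n_{\mathcal N})$. The implied constant does not depend on $\Sigma$.*

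*Proof*

We first show that a test at line 2, together with the round that follows it, takes $O(n_{\mathcal N})$ scans.

*Line 2.* For each node $v$ of each $s\in\mathcal N$, from the leaves upwards, let $U(v)$ be the union of the blocks that meet $U^{\uparrow}(v)$. By Definition 3.1, a block $q$ meets $U^{\uparrow}(v)$ exactly when there is a transition $s(v)(q_1,\dots,q_k)\to q$ with every $q_i\subseteq U(vi)$. Inductively, $U(v)$ is therefore the union of the root states of all runs on $s/v$. So $s$ is accepted exactly when $U(\varepsilon)$ meets $\mathcal P$.

*Line 3.* Choose a block $r(\varepsilon)\subseteq U(\varepsilon)\cap\mathcal P$ and work downwards. Given $r(v)\subseteq U(v)$, choose $f[u_1,\dots,u_k]$ in the nonempty set $r(v)\cap U^{\uparrow}(v)$, and put $r(vi)=\pi(u_i)\subseteq U(vi)$ for $i\in[k]$. By (1), this gives an accepting run. Every accepting run $r$ can be obtained, since it satisfies $r(v)\subseteq U(v)$, and hence $r^{\uparrow}(v)\subseteq U^{\uparrow}(v)$, at every node. Lines 2 and 3 thus take $O(1)$ scans per node.

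*Lines 4–11.* Definition 3.3 gives $\beta$ and $\mathit{gen}(r)$ with one lift per node of $s$, and line 5 needs one more. The candidates at line 6, and the members of $B_1$ other than $t/i$, are read off the neighbours of $t$. By Lemma 3.5, line 6 is tested at most $|s|$ times. Line 8 and the update of $\pi$ take $O(1)$ scans.

To build the table and the initial partition, visit the nodes of the trees in $\mathcal P$ from the leaves upwards, using one scan per node to find its row or append it. To produce the output, turn each row into a transition by replacing trees with their blocks, and use one scan per row to discard duplicates.

By Theorem 3.6, line 2 is tested at most $n_{\mathcal P}$ times. The total is $O(n_{\mathcal P}\cdot n_{\mathcal N})$ scans, each taking time $O(n_{\mathcal P})$. □

## 4 Discussion

Several ingredients of the proof come from Högberg (2011). One is the plan of showing that each round adds a block. No proof can avoid this fact, since a round that changed nothing could be repeated for ever. The reasons why line 8 succeeds and why $B_1$ and $B_2$ are nonempty are essentially hers, and our table is the directed acyclic graph that she proposes. She also looks for a lowest offending node when she motivates her Definition 3.4. The sets $U(v)$ are those of the usual subset construction (Comon *et al.* 1997).

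The first simplification is in the correctness proof. The original passes through six auxiliary statements: Lemma 3.2, Corollary 3.3, Lemma 3.6, Invariants 3.7 and 3.8, and Lemma 3.10. A seventh, Invariant 3.9, shows that the states are useful. Here they are replaced by one lemma and one explicit run. The lemma turns on a single contrast: at a generalisation, the block $r(v)$ meets $r^{\uparrow}(v)$ and misses $\beta^{\uparrow}(v)$.

The second is in the time analysis. The original synthesises an automaton in every round, invokes Theorem 1.7.3 of Comon *et al.* (1997) for the acceptance test, and states separate estimates for the generalisations and the split. Here only the output automaton is built, no theorem is imported, and every step is charged to the cost of a scan. The argument also covers three points that the original leaves implicit: the termination of the inner loop, its cost when ranks are unbounded, and the extraction of an arbitrary accepting run.

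## 5 Future work

Our implementation recomputes the sets $U(v)$ and $\beta(v)$ in every round, although only one block has changed. We do not know whether reusing this work can lower the worst-case bound while keeping every choice of the algorithm available. The average-case running time, which Högberg (2011) asks about, is also left open by our analysis.
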